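\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfz}{\mathbf{Z}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\Mult}{\mathsf{Mult}}
\newcommand{\RotCt}{\mathsf{RotCt}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Boot}{\mathsf{Boot}}
\newcommand{\xabs}{x_{\mathrm{abs}}}
\newcommand{\Caug}{C_{\mathrm{aug}}}

\begin{document}

\title{A Short Proof of the Error Bound for Encrypted Relative Entropy Regularized Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Suh, Jang, Teranishi, and Tanaka that bounds the error of relative-entropy-regularized value iteration under fully homomorphic encryption. Each ciphertext slot is compared with the value it would hold at the exact solution. Three scalar estimates and an induction then give the theorem, with no spectral theory, matrix powers, or perturbed linear system. The two constants left unspecified in the original statement become $c=1$ and $\alpha=\exp(-C_{\min}/\lambda)$, where $C_{\min}$ is the least cost before absorption and $\lambda$ is the regularization constant. The linear equation behind the algorithm is also derived directly from the definition of the optimal cost.
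\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{P}{lanning} on a cloud server is convenient for a client with little computing power, but it reveals the model on which the plan is based. Homomorphic encryption protects the model by letting the server add and multiply ciphertexts; see \cite{kogiso,survey} for its use in control. Two obstacles appear when it is applied to value iteration (VI). The minimum over actions is costly to evaluate under encryption, and encrypted operations leave small errors that are fed into every later iteration.

Suh, Jang, Teranishi, and Tanaka \cite{source} address both obstacles through relative-entropy-regularized reinforcement learning (RERL). As in Todorov's linearly solvable problems \cite{todorov06,todorov09}, an exponential change of variables reduces planning to a linear equation $Z^*=AZ^*+w$, which their algorithm \textit{Encrypted RERL} solves by iterating on ciphertexts. Their main theorem \cite[Theorem 2]{source} states that, for some $c\ge1$ and $\alpha\in(0,1)$, the decrypted iterates $\tilde Z_k$ satisfy
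\begin{equation}\label{eq:target}
\|\tilde Z_k-Z^*\|<c\Big(\alpha^k(\|Z_0-Z^*\|+\beta_0)+\frac{\beta}{1-\alpha}\Big)
\end{equation}
for all $k\ge0$. Here $\beta_0$ and $\beta$ measure the errors of the initial encryption and of one iteration.

The proof in \cite{source}, the only one we know of, has four stages. The linear equation is obtained from Bellman's principle and a variational formula for relative entropy. A theorem on nonnegative matrices then bounds the spectral radius of $A$, which yields $\|A^k\|\le c\alpha^k$ with unspecified constants; the related article \cite{suh25} likewise appeals to Perron--Frobenius theory. Next, two chains of vector identities show that $\tilde Z_k$ obeys a perturbed linear system. Finally, that system is solved in closed form and its solution is estimated.

This letter replaces the last three stages with a single pass through the encrypted circuit, and gives an elementary argument for the first. The ingredients are classical. The recursion $d_{k+1}\le\alpha d_k+\beta$ for an inexact contraction goes back at least to Ostrowski \cite{ostrowski}. The closest use of it is \cite[Theorem 1]{suh21}, on discounted VI with decryption at every step; see \cite{damera} for a recent contraction analysis of nonlinear encrypted loops. The row-sum estimate that takes the place of a discount factor is found in \cite{todorov06} and inside the proof of \cite[Lemma 3]{source}, where it serves to bound an eigenvalue. Carrying an error radius with each ciphertext is the practice of \cite{ckks}. Our proof of the linear equation specializes the greedy-policy argument for nonnegative costs, due to Strauch \cite{strauch}.

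Our contribution is the arrangement of these ideas:
\begin{itemize}
\item We prove \eqref{eq:target} for the same algorithm, under the same assumptions, and with the same $\beta_0$ and $\beta$, from three scalar estimates.
\item We obtain $c=1$ and an explicit $\alpha$, neither of which depends on the number of states or on the dynamics.
\item We derive $Z^*=AZ^*+w$ without assuming Bellman's equation, so the only outside input is the accuracy of the individual cryptographic operations.
\end{itemize}

\emph{Notation:} We write $\|\cdot\|$ for the infinity norm, $e_i$ for the $i$-th unit vector, and $\one$ for the all-ones vector. For $s,s'\in\bbC$, the expression $s=s'\pm\delta$ means $|s-s'|\le\delta$, and we call $s'$ the center and $\delta$ the radius. Radii add under sums and substitutions by the triangle inequality. We set $\exp(-\infty)=0$.

\section{Preliminaries}

\subsection{The CKKS Cryptosystem and Its Error Model}
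The CKKS cryptosystem \cite{ckks,boot}, with ring degree $N$ and scaling factor $\Delta$, encrypts vectors in $\bbC^{N/2}$. Besides encryption $\Enc$ and decryption $\Dec$, it provides addition $\oplus$, entrywise multiplication $\otimes$, cyclic rotation $\RotCt_r$, and bootstrapping $\Boot$. For a ciphertext $\bfc$, let $\bfc[j]$ denote the $j$-th entry, or \emph{slot}, of $\Dec(\bfc)$, with $j$ taken modulo $N/2$. For a message $v$ and ciphertexts $\bfc,\bfc'$, the operations obey
\begin{subequations}\label{eq:model}
\begin{align}
\Enc(v)[j]&=v_j\pm\sfB^{\Enc},\label{eq:enc}\\
(\bfc\oplus\bfc')[j]&=\bfc[j]+\bfc'[j],\label{eq:add}\\
(\Enc(v)\otimes\bfc)[j]&=v_j\,\bfc[j]\pm\sfB^{\Mult},\label{eq:mult}\\
\RotCt_r(\bfc)[j]&=\bfc[j+r]\pm\sfB^{\RotCt},\label{eq:rot}\\
\Boot(\bfc)[j]&=\bfc[j]\pm\sfB^{\Boot}.\label{eq:boot}
\end{align}
\end{subequations}
This is the entrywise form of the error model that \cite[Lemma 1]{source} takes from \cite{ckks,boot} without proof, with four positive constants of order $\calO(N/\Delta)$. It defines the quantities in which \eqref{eq:target} is stated, and we likewise take it as the specification of the cryptosystem.

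\subsection{The RERL Problem}
Let $\calX$ and $\calU$ be finite sets of states and actions, $C(x,u)$ a cost, $b(u|x)$ a default policy, and $\lambda>0$. A policy $\pi(u|x)$ is stationary, Markov, and randomized, and it vanishes wherever $b$ does. For an action with $\pi(u|x)>0$, its stage cost is
\begin{equation}\label{eq:aug}
\Caug(x,u)=C(x,u)+\lambda\log\frac{\pi(u|x)}{b(u|x)}=\lambda\log\frac{\pi(u|x)}{m(x,u)},
\end{equation}
where $m(x,u):=b(u|x)\exp(-C(x,u)/\lambda)$. The assumptions of \cite{source} are the following.

\smallskip
\noindent(A-1) The dynamics are deterministic: $x_{t+1}=F(x_t,u_t)$.

\smallskip
\noindent(A-2) The objective is the undiscounted expected total cost
\[
V^\pi(x)=\lim_{n\to\infty}\mathbb{E}^\pi\big[\textstyle\sum_{t=0}^{n-1}\Caug(x_t,u_t)\mid x_0=x\big].
\]

\noindent(A-3) An absorbing state $\xabs$ can be reached from every state.\footnote{That is, by actions with $b(u|x)>0$, the only ones a policy may take. Reachability is used only to show $z^*>0$. Neither \eqref{eq:linear} nor Theorem~\ref{thm:error} depends on it.} At $\xabs$ we have $C=0$ and $\pi=b$. At all other states, $C(x,u)>0$ for every $u$.

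\smallskip
Since $\log s\ge1-1/s$, the mean of $\log(\pi/b)$ under $\pi(\cdot|x)$ is nonnegative. Each stage therefore has nonnegative expected cost, and the limit in (A-2) exists in $[0,\infty]$. The optimal value and the desirability function are
\[
V^*(x):=\inf_\pi V^\pi(x),\qquad z^*(x):=\exp(-V^*(x)/\lambda).
\]
Thus $0\le z^*\le1$ and $z^*(\xabs)=1$.

\section{Main Results: A Direct Error Analysis}
We first derive the linear equation, then recall the encrypted algorithm, and finally prove the error bound. A reader who accepts the linear equation may go directly to \eqref{eq:fixed}.

\subsection{The Linear Equation for the Desirability Function}
The following is \cite[Theorem 1]{source}. We prove it here to keep the argument self-contained.

\begin{thm}\label{thm:linear}
Under (A-1)--(A-3), for every $x\in\calX$,
\begin{equation}\label{eq:linear}
z^*(x)=\textstyle\sum_{u}m(x,u)\,z^*(F(x,u)).
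\end{equation}
Moreover, $z^*>0$, and the unique policy that is optimal at every state is $\pi^*(u|x)=m(x,u)z^*(F(x,u))/z^*(x)$.
\end{thm}

\begin{IEEEproof}
Let $y(x)\in[0,1]$ be the right side of \eqref{eq:linear}. Splitting off the first stage shows that $V^\pi(x)$ is at least the mean of $\Caug(x,u)+V^*(F(x,u))$ under $\pi(\cdot|x)$. If $V^\pi(x)<\infty$, then convexity of $\exp$ and \eqref{eq:aug} give
\begin{equation}\label{eq:convex}
\exp\Big(\!-\frac{V^\pi(x)}{\lambda}\Big)\le\!\!\sum_{u:\,\pi(u|x)>0}\!\!m(x,u)z^*(F(x,u))\le y(x).
\end{equation}
This is trivial if $V^\pi(x)=\infty$. Taking the supremum over $\pi$ gives $z^*\le y$.

Define $\pi^*(u|x):=m(x,u)z^*(F(x,u))/y(x)$ where $y(x)>0$, and $\pi^*:=b$ elsewhere. This is a policy, and it equals $b$ at $\xabs$. If it moves with positive probability from a state with $y(x)>0$ to $x'=F(x,u)$, then $0<z^*(x')\le y(x')$ and
\[
\Caug(x,u)=\lambda\log\frac{z^*(x')}{y(x)}\le\lambda\log y(x')-\lambda\log y(x).
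\]
The right side telescopes along a trajectory, and $y\le1$, so $V^{\pi^*}(x)\le-\lambda\log y(x)$. Hence
\[
y(x)\le\exp(-V^{\pi^*}(x)/\lambda)\le z^*(x)\le y(x),
\]
which also holds where $y(x)=0$. This proves \eqref{eq:linear} and the optimality of $\pi^*$.

Applying \eqref{eq:linear} backward along a path to $\xabs$ gives $z^*>0$. Any optimal $\pi$ makes both inequalities in \eqref{eq:convex} equalities, so by strict convexity $\pi(u|x)$ is proportional to $m(x,u)z^*(F(x,u))$.
\end{IEEEproof}

Let $q_1,\dots,q_S$ be the states other than $\xabs$, and put
\begin{gather*}
Z^*_i:=z^*(q_i),\qquad a_{ij}:=\textstyle\sum_{u:F(q_i,u)=q_j}m(q_i,u),\\
w_i:=\textstyle\sum_{u:F(q_i,u)=\xabs}m(q_i,u).
\end{gather*}
With $A=[a_{ij}]$, equation \eqref{eq:linear} reads
\begin{equation}\label{eq:fixed}
Z^*=AZ^*+w.
\end{equation}
Let $C_{\min}:=\min_{i,u}C(q_i,u)$, which is positive by (A-3). The entries $a_{ij}$ are nonnegative, and $b(\cdot|q_i)$ sums to one, so
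\begin{equation}\label{eq:row}
\textstyle\sum_j a_{ij}\le\sum_u m(q_i,u)\le\alpha:=\exp(-C_{\min}/\lambda)<1.
\end{equation}

\subsection{The Encrypted RERL Algorithm}
As in \cite{source}, we pad $A$, $w$, and $Z^*$ with zeros until $S=N/2$. This preserves \eqref{eq:fixed} and the bound $\alpha$ on the row sums. Let $A_i$ be the $i$-th row of $A$, regarded as a message. Starting from $\bfz_0=\Enc(Z_0)$, the server computes
\begin{equation}\label{eq:alg}
\begin{split}
\bfg_{k,i}&=\textstyle\bigoplus_{r=0}^{S-1}\RotCt_r(\Enc(A_i)\otimes\bfz_k),\\
\bfz_{k+1}&=\Boot\big(\Enc(w)\oplus\textstyle\bigoplus_{l=1}^{S}(\Enc(e_l)\otimes\bfg_{k,l})\big).
\end{split}
\end{equation}
The decrypted iterate is $\tilde Z_k:=\Dec(\bfz_k)$. The error constants, identical to those obtained in \cite{source}, are
\begin{align*}
\beta_0&:=\sfB^{\Enc}\in\calO(N/\Delta),\\
\beta&:=S(2\sfB^{\Mult}+\sfB^{\RotCt})+\sfB^{\Enc}+\sfB^{\Boot}\in\calO(SN/\Delta).
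\end{align*}

\subsection{Convergence and Error Analysis}
If \eqref{eq:alg} were run without errors on the input $Z^*$, it would return $Z^*$. We measure each slot of the actual computation against that fixed run.

\begin{thm}\label{thm:error}
Assume (A-1)--(A-3) and \eqref{eq:model}, and let $\alpha=\exp(-C_{\min}/\lambda)$. For every $Z_0\in\bbC^S$ and $k\ge0$,
\begin{equation}\label{eq:main}
\|\tilde Z_k-Z^*\|\le\alpha^k(\|Z_0-Z^*\|+\beta_0)+\frac{1-\alpha^k}{1-\alpha}\,\beta.
\end{equation}
In particular, the strict inequality \eqref{eq:target} holds with $c=1$.
\end{thm}

\begin{IEEEproof}
Let $d_k:=\|\tilde Z_k-Z^*\|$, so that $\bfz_k[j]=Z_j^*\pm d_k$. For all $i$ and $j$, \eqref{eq:mult} gives
\[
(\Enc(A_i)\otimes\bfz_k)[j]=a_{ij}Z^*_j\pm(a_{ij}d_k+\sfB^{\Mult}).
\]
The $S$ rotations bring each of these slots to position $j$ exactly once. By \eqref{eq:add}, \eqref{eq:rot}, and \eqref{eq:row},
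\[
\bfg_{k,i}[j]=(AZ^*)_i\pm(\alpha d_k+S\sfB^{\Mult}+S\sfB^{\RotCt}).
\]
In slot $i$, the masks $e_l$ keep $\bfg_{k,i}[i]$ and multiply every other $\bfg_{k,l}[i]$ by zero. These $S$ products, the term $\Enc(w)$, and $\Boot$ add $S\sfB^{\Mult}+\sfB^{\Enc}+\sfB^{\Boot}$ to the radius, so
\[
\bfz_{k+1}[i]=(AZ^*+w)_i\pm(\alpha d_k+\beta).
\]
The center is $Z_i^*$ by \eqref{eq:fixed}, and hence $d_{k+1}\le\alpha d_k+\beta$.

The right side $R_k$ of \eqref{eq:main} satisfies $R_{k+1}=\alpha R_k+\beta$, and $d_0\le R_0$ by \eqref{eq:enc}. Induction gives $d_k\le R_k$. Since $\alpha^k\beta>0$, \eqref{eq:target} follows with $c=1$.
\end{IEEEproof}

This completes the proof of the main theorem of \cite{source}. Two further facts can be read off the same three estimates.

\emph{Size of the messages:} Concrete CKKS error bounds hold with high probability and for messages of limited size. Every center above, including those of the partial sums in \eqref{eq:alg}, lies in $[0,1]$, and every radius in iteration $k$ is at most $\max\{R_k,R_{k+1}\}$. Also, each $R_k$ lies between $R_0$ and $\beta/(1-\alpha)$. By induction over the operations, \eqref{eq:main} therefore holds on any run in which \eqref{eq:model} is valid for messages of norm at most $1+\max\{R_0,\beta/(1-\alpha)\}$.

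\emph{Other rates:} Although its statement does not say so, the argument of \cite{source} permits any rate $\hat\alpha<1$ above the spectral radius of $A$, with a suitable $c$. So does ours. The vector $\xi:=\sum_{s\ge0}(A/\hat\alpha)^s\one$ satisfies $\xi\ge\one$ and $A\xi\le\hat\alpha\xi$ entrywise. If we take $d_k:=\max_j|\bfz_k[j]-Z_j^*|/\xi_j$, the last radius in the proof becomes $\hat\alpha\xi_id_k+\beta\le\xi_i(\hat\alpha d_k+\beta)$. The same induction gives \eqref{eq:target} with rate $\hat\alpha$ and $c=\|\xi\|$.

\section{Numerical Example}
The constants in \eqref{eq:main} can be evaluated by hand. The grid-world experiment of \cite{source} has $\lambda=10$ and $C_{\min}=0.5$, so $\alpha=\exp(-1/20)\approx0.9512$. For any $Z_0\in[0,1]^S$, Theorem~\ref{thm:error} gives
\[
\|\tilde Z_k-Z^*\|<(1+\beta_0)\exp(-k/20)+20.51\,\beta.
\]
This guarantee holds for every layout of the grid. A particular layout may converge much faster, as reported in \cite{source}.

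Without further information on the dynamics or on the errors, \eqref{eq:main} cannot be improved. Give each of $S=N/2$ states two actions of cost $C_{\min}$: move to $\xabs$, with default probability $p\in(0,1)$, or stay in place. Then $A=(1-p)\alpha I$. Take $Z_0=\one$, and let every error in \eqref{eq:model} have its largest positive value. All entries of $\tilde Z_k-Z^*$ then equal $d_k$, where
\[
d_0=\|Z_0-Z^*\|+\beta_0,\qquad d_{k+1}=(1-p)\alpha d_k+\beta.
\]
For each fixed $k$, the ratio of the two sides of \eqref{eq:main} tends to one as $p\to0$. This concerns the worst case allowed by \eqref{eq:model}, and typical CKKS noise may be smaller.

\section{Conclusion}
We gave a short proof of the error bound for \textit{Encrypted RERL}. Positive costs keep every row sum of $A$ at most $\exp(-C_{\min}/\lambda)$, and one pass through the encrypted circuit turns this fact into a scalar recursion for the error. The resulting bound has explicit constants and is tight within the error model. A natural next step is to carry variances through the same three estimates in place of worst-case radii, so as to describe typical noise.

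\end{document}
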